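\documentclass{article}

\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\def\E{{\mathbb E}}
\def\P{{\mathbb P}}
\def\eps{\varepsilon}

\newtheorem{theo}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Sensitivity of Interruption-Based Scheduling in Computer Clusters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bonald and Comte approximate balanced fairness in a cluster of pooled FCFS servers by interrupting each job at random, $m$ times on average.
We ask whether one value of $m$ can be adequate for all clusters, with Poisson arrivals and i.i.d.\ job sizes of finite mean.
We show that the algorithm has the largest possible stability region for every $m$.
For a fixed cluster with complete resource pooling and sizes of finite variance, we compute the heavy-traffic ratio of its mean delay to that of balanced fairness; it is less than $1+1/m$.
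Yet the answer is negative.
For every $m$ and every non-exponential size distribution, there are clusters of $S\to\infty$ identical servers, with load bounded away from $1$, in which a fixed fraction of the jobs have mean delay $O(1/S)$ under balanced fairness and bounded away from $0$ under the algorithm.
\end{abstract}

\section{Introduction}

A resource allocation is insensitive if the stationary distribution of the number of jobs depends on the job sizes only through their mean.
Balanced fairness \cite{BP03} has this property, but it requires each server to divide its capacity in a way that depends on the state of the whole cluster.
Bonald and Comte \cite{BC17} proposed a simple substitute.
The servers work in FCFS order, pooling their capacities when they select the same job, and random timers send the jobs in service back to the end of the queue.
This reproduces the stationary distribution of balanced fairness when job sizes are exponential.
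For other distributions, their simulations with up to $100$ servers suggest that a small mean number $m$ of interruptions per job is enough.
They left the analysis of finite $m$ open.

The algorithm is meant for arbitrary compatibilities between jobs and servers, and later work relies on it in this generality \cite{BCM17,C18}.
This raises a question that does not arise for a single server:
\emph{can $m$ be chosen once and for all, without knowing the cluster?}

To our knowledge, the existing analysis of the algorithm on general graphs requires exponential sizes.
The system then has the same product form as a queue with redundant requests \cite{G15,GR20}, from which its stability condition \cite{BC17} and heavy-traffic limit \cite{CBL20} are derived.
Stability results for redundancy with general sizes \cite{AAJV21} do not apply, because replicas do not add up their work.
Nor is stability automatic, since FCFS networks with re-entrant jobs can be unstable below capacity \cite{B94}.
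More is known for a single server, where the algorithm is round-robin with random quanta.
Reiman \cite{R88} proved a diffusion limit for the FCFS queue with feedback, and Gupta \cite{G08} derived a two-moment approximation for round-robin whose heavy-traffic value is the factor $\kappa$ below.

Our first contribution is to show that the algorithm behaves well on a fixed cluster.
Theorem~\ref{theo:stability} states that its stability region is maximal for every $m$ and every size distribution of finite mean.
Theorem~\ref{theo:heavy} states that, under complete resource pooling and for sizes $Y$ of finite variance, the ratio of the mean delay of each class to its balanced fair value tends in heavy traffic to
\begin{equation}\label{eq:kappa}
\kappa=\frac{(1+m)R}{1+mR},\qquad\text{where } R=\frac{\E[Y^2]}{2\,\E[Y]^2}.
\end{equation}
This factor does not depend on the graph, and it is always less than $1+1/m$.

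Our second contribution is to show that the answer to the question is nevertheless negative.
By Theorem~\ref{theo:large}, for every $m$ and \emph{every} non-exponential distribution of finite mean, the delay ratio of a class can grow linearly with the number of servers, at a load bounded away from $1$.
Without the bound on the load, the ratio of the mean delays over all jobs is unbounded too.
So for a given size distribution, the balanced fair prediction is either exact on all clusters or wrong by an arbitrarily large factor on some.
The reason is that a small error in the probability that a server is idle decides whether a very flexible class can be served by idle capacity alone.

Section~\ref{sec:model} describes the model and gives the stability condition.
Section~\ref{sec:heavy} treats heavy traffic and Section~\ref{sec:large} treats large clusters.
Section~\ref{sec:num} gives numerical values, and Section~\ref{sec:ccl} lists what remains open.

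\section{A queue of fragments}
\label{sec:model}

A cluster has $S$ servers, with capacities $C_s>0$, and $N$ job classes.
Class-$i$ jobs arrive as a Poisson process of rate $\lambda_i>0$ and can use a non-empty set ${\cal S}_i$ of servers.
Every server belongs to some ${\cal S}_i$.
Job sizes are i.i.d.\ copies of a random variable $Y>0$ with finite mean $\sigma$.
For a set $A$ of classes, write
$$
a_i=\lambda_i\sigma,\qquad a(A)=\sum_{i\in A}a_i,\qquad C(A)=\sum_{s\in\bigcup_{i\in A}{\cal S}_i}C_s .
$$
The totals are denoted by $\lambda$, $a$ and $C$.
The \emph{load} is $\max_{A\neq\emptyset}a(A)/C(A)$.

\paragraph{Scheduling algorithm}

Jobs join the end of a single queue.
Each server works on the first compatible job, and the capacities of the servers working on a job add up.
Server $s$ has a Poisson clock of rate $C_s/\theta$, for some $\theta>0$.
At each tick, the job it is processing, if any, releases all its servers and moves to the end of the queue, keeping the work already done.
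By memorylessness this is the algorithm of \cite{BC17}, and $m=\sigma/\theta$.
An \emph{entry} is an arrival or a move to the end of the queue.
Entries occur at distinct points of a Poisson process of rate $\lambda+C/\theta$.

We write $x_i$ for the number of class-$i$ jobs, $n=\sum_ix_i$, $V$ for the total remaining work and $I$ for the total capacity of the idle servers.
All processes are right-continuous.

\paragraph{Fragments}

A job served at rate $r$ is interrupted at rate $r/\theta$.
We may therefore cut each job in advance, using i.i.d.\ exponential \emph{quanta} $Q_0,Q_1,\ldots$ of mean $\theta$.
With $\Gamma_k=Q_0+\dots+Q_{k-1}$, fragment $k\ge0$ has size
$$
\xi_k=\min\{Q_k,(Y-\Gamma_k)^+\}.
$$
We use whichever description, clocks or fragments, is convenient.
The number $\nu$ of non-zero fragments satisfies $\E[\nu\mid Y]=1+Y/\theta$.
The means $\sigma_k=\E[\xi_k]$ are positive, \emph{non-increasing}, and sum to $\sigma$.

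A fragment is not affected by later entries.
Let $M_s(t)$ be the time needed to complete all fragments that are in the queue at time $t$ and compatible with server $s$, so that $\sum_sC_sM_s\le V$.
An entering class-$i$ fragment of size $\xi$ stays for the time $\ell$ that solves
\begin{equation}\label{eq:fill}
\sum_{s\in{\cal S}_i}C_s(\ell-M_s)^+=\xi,
\end{equation}
and $M_s$ jumps to $\max(M_s,\ell)$ for each $s\in{\cal S}_i$.
Just after the entry, $\min_{s\in{\cal S}_i}M_s=\ell$.

\paragraph{Balanced fairness}

Quantities under balanced fairness carry a bar.
When the load is less than $1$, the stationary distribution is
\begin{equation}\label{eq:bf}
\bar\pi(x)\propto\Phi(x)\prod_ia_i^{x_i},\qquad
\Phi(x)=\sum_{c}\prod_{k=1}^n\frac1{C(\{c_1,\ldots,c_k\})},
\end{equation}
where $c$ ranges over the sequences containing each class $i$ exactly $x_i$ times.
We use two results of \cite{BC17}; see also \cite{G15,BCM17}.
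First, if $Y$ is exponential, then $\bar\pi$ is the stationary distribution of $x$, both under the algorithm and without interruptions.
Second, under balanced fairness, a class compatible with all servers has mean delay $\sigma/(C-a)$. We only need this for two servers.

\paragraph{Ages}

Let $H_i(t)$ be the time since the entry of the oldest class-$i$ fragment in the queue, or $0$ if there is none, and let $H=\max_iH_i$.
Let $\Pi(t,L)$ be the number of arrivals and ticks in $[t-L,t]$.
Given $K>0$, let $Z_i(t,h)$ be the sum of $\min(Y,K)$ over the class-$i$ jobs arriving in $(t-h,t]$.
The following inequality is used for both stability and heavy traffic.

\begin{lemma}\label{lem:gap}
Let $0<L<h$. Suppose that no $H_i(t)$ lies in $(L,h]$, and let $A=\{i:H_i(t)>h\}$.
The work done during $(t-h,t]$ is at least
\begin{equation}\label{eq:gap}
C(A)h+\sum_{i\notin A}Z_i(t,h)-K\,\Pi(t,L).
\end{equation}
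\end{lemma}

\begin{proof}
Each server compatible with a class of $A$ has a compatible fragment that entered before $t-h$ and is still present at $t$.
So it works throughout the interval on jobs that arrived before $t-h$.
Every job of a class outside $A$ that is present at $t$ made an entry during $[t-L,t]$.
So all but at most $\Pi(t,L)$ of the jobs of these classes that arrived after $t-h$ are complete.
\end{proof}

\paragraph{Stability condition}

A cluster is \emph{stable} if the mean time between two returns to the empty state is finite.
It then has a unique stationary regime, in which $\E[I]=C-a$ and class $i$ has mean delay $\delta_i=\E[x_i]/\lambda_i\in(0,\infty]$.
The next two results are proved in the appendix.

\begin{theo}\label{theo:stability}
For every $\theta>0$ and every size distribution of finite mean, the cluster is stable if and only if $a(A)<C(A)$ for every non-empty set $A$ of classes.
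\end{theo}

\begin{lemma}\label{lem:cont}
Let $\cal G$ be a stable cluster.
\begin{itemize}
\item[(a)] Consider stable clusters containing $\cal G$, in which the servers of $\cal G$ process only classes of $\cal G$, and these classes have access to only one other server, of capacity $\beta$.
As $\beta\to0$, the stationary law of $(x_i,H_i)_{i\in\cal G}$ converges weakly to that of $\cal G$ alone, uniformly in the rest of the cluster.
\item[(b)] Add to $\cal G$ a class of rate $\lambda_0$, possibly with a dedicated server.
As $\lambda_0\to0$, the stationary state, including the fragment sizes, converges in total variation to that of $\cal G$.
\end{itemize}
\end{lemma}

\section{A fixed cluster in heavy traffic}
\label{sec:heavy}

Let $\lambda_i=\rho\lambda_i^*$, where the intensities $a_i^*=\lambda_i^*\sigma$ satisfy the \emph{complete resource pooling} condition
\begin{equation}\label{eq:crp}
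\sum_ia_i^*=C,\qquad a^*(A)<C(A)\quad\text{for every non-empty proper subset $A$ of the classes.}
\end{equation}
We consider the stationary regime as $\eps=1-\rho\downarrow0$, and write $\Lambda=C/\sigma+C/\theta$.

\begin{theo}\label{theo:heavy}
Assume \eqref{eq:crp} and $\E[Y^2]<\infty$, and define $\kappa$ by \eqref{eq:kappa}.
Then $\eps x$ converges in distribution to $\kappa\,{\cal E}\,(a_i^*/C)_{i}$, where $\cal E$ is exponential with mean $1$.
Moreover, for every class $i$,
$$
\eps\,\delta_i\to\kappa\,\frac\sigma C\qquad\text{and}\qquad
\frac{\delta_i}{\bar\delta_i}\to\kappa\in\left[\frac{m+1}{m+2},\frac{m+1}{m}\right).
$$
\end{theo}

We first find the limit of the total work, and then relate it to the number of jobs.

\paragraph{Total work}

\begin{lemma}\label{lem:work}
Under the assumptions of Theorem~\ref{theo:heavy}, $\eps V$ converges in distribution to $\sigma R\,{\cal E}$, and $\eps\E[V]\to\sigma R$.
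\end{lemma}

\begin{proof}
The constants $c_1,c_2,c_3>0$ below do not depend on $\eps$.
By \eqref{eq:crp}, there are $\gamma,K>0$ such that, for small $\eps$ and every non-empty proper subset $A$,
$$
C(A)+\sum_{i\notin A}\lambda_i\E[\min(Y,K)]\ge C+2\gamma .
$$
Choose $b>1$ with $K\Lambda/b\le\gamma$.
For $h=bL$, the quantity \eqref{eq:gap} has mean at least $(C+\gamma)h$.
By Chernoff bounds, the probability that it is at most $Ch$ decays exponentially in $h$.

Suppose that $I(t)>0$ and $H(t)\ge u>0$.
Then some age is $0$, so one of the $N$ intervals $(ub^{-j-1},ub^{-j}]$, $1\le j\le N$, contains no age.
Lemma~\ref{lem:gap} applies to this interval with $A$ non-empty and proper, and the work done cannot exceed $Ch$.
Hence
\begin{equation}\label{eq:bad}
\{I(t)>0,\ H(t)\ge u\}\subset{\cal B}(t,u),\qquad \P({\cal B}(t,u))\le c_1e^{-c_2u},
\end{equation}
for an event ${\cal B}(t,u)$ determined by the ticks, arrivals and job sizes in $(t-u,t]$.
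Since $n(t)\le\Pi(t,u)$ when $H(t)\le u$, it follows that $\E[n^2;I>0]$ is bounded.
As $\E[I^2]\le\eps C^2$, the Cauchy--Schwarz inequality gives $\E[nI]\to0$.

Now tag an arriving job and condition on its fragments, while the other jobs are interrupted by the clocks.
Its fragment $k$ enters at a stopping time $T_k$.
If this fragment is still present at $T_k+u$, then $H(T_k+u)\ge u$ and the tagged job has made no entry since $T_k$.
The inclusion \eqref{eq:bad} therefore holds at that time.
By the strong Markov property, the expected integral of $I$ over the stay of the fragment is at most $c_3=Cc_1/c_2$.
Applying Campbell's formula to the jobs larger than $y$, we get
$$
\E[VI]\le y\,\E[nI]+c_3\lambda\,\E[Y\nu;\,Y>y].
$$
Since $\E[Y\nu]<\infty$, letting $\eps\to0$ and then $y\to\infty$ gives $\E[VI]\to0$.

We conclude by work decomposition, as in \cite{BG87}.
For $z>0$, stationarity of $e^{-zV}$ gives $z\E[(C-I)e^{-zV}]=\lambda(1-\E[e^{-zY}])\E[e^{-zV}]$, that is,
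$$
\E[e^{-zV}]=\frac{\eps Cz}{Cz-\lambda(1-\E[e^{-zY}])}\times\frac{\E[Ie^{-zV}]}{\E[I]} .
$$
The first factor is the Pollaczek--Khinchine transform. Its law has mean $\rho\sigma R/\eps$ and is asymptotically exponential.
The second is the transform of a law with mean $\E[VI]/(\eps C)=o(1/\eps)$.
\end{proof}

\paragraph{Waiting times}

Next we show that all fragments of a job wait for about the same time.
The proof adapts Bramson's entropy method for FIFO networks \cite{B96} to pooled servers and to the stationary regime.
His assumption of equal mean service times is replaced by the monotonicity of $\sigma_k$.

\begin{lemma}\label{lem:snap}
Assume \eqref{eq:crp} and that each $\eps M_s(0)$ is tight, and let $D_\eps=\eps M_1(0)$.
For all $T$, $s$ and $i$, in probability,
$$
\sup_{|t|\le T/\eps}|\eps M_s(t)-D_\eps|\to0
\qquad\text{and}\qquad
\eps x_i(0)-\lambda_i^*(1+m)D_\eps\to0 .
$$
If $\E[Y^2]<\infty$, then also $\eps V(0)-C(1+mR)D_\eps\to0$ in probability.
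\end{lemma}

\begin{proof}
\emph{Fluid limit.}
Multiply time and work by $\eps$, and define the non-decreasing functions
$$
g^\eps_s(t)=t+\eps M_s(t/\eps),\qquad f^\eps_i=\min_{s\in{\cal S}_i}g^\eps_s .
$$
By \eqref{eq:fill}, a class-$i$ job arriving at time $u$ enters its fragment $k$, if any, at the iterate $(f_i^\eps)^k(u)$.
Let $F^\eps_{ik}$ be the measure with mass $\eps\xi_k$ at each such time.
For $s\in{\cal S}_i$, let $B^\eps_{is}$ have mass $\eps C_s(\ell-M_s)^+$ at each class-$i$ entry, with $M_s$ taken just before the entry.
Then
\begin{equation}\label{eq:fluid}
\sum_sB^\eps_{is}=\sum_kF^\eps_{ik},\qquad
C_s\,dg^\eps_s=\sum_iB^\eps_{is}+C_s1_{\{M_s=0\}}dt,\qquad
(g_s^\eps-f_i^\eps)B^\eps_{is}=0 .
\end{equation}
These measures are stationary. The intensity of $F^\eps_{ik}$ is $\lambda_i\sigma_k$, and the idle terms have total intensity $\eps C$.
So the measures and the values $g^\eps_s(0)$ are jointly tight.
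Take a subsequence along which they converge, almost surely by Skorokhod's representation, and drop $\eps$ to denote the limits.

A fragment is no larger than its quantum, and the quanta taken in order of entry are i.i.d.
By the law of large numbers, $\sum_{i,s}B_{is}\le\theta\Lambda\,dt$.
Thus $g_s$ and $f_i$ are Lipschitz, and their convergence is locally uniform.
Since $f_i$ is monotone and $f_i(t)-t$ is stationary, $f_i(t)\to\pm\infty$ as $t\to\pm\infty$.
The law of large numbers for the arrivals now shows that $F_{ik}$ is the image of $\lambda_i^*\sigma_k\,dt$ under $f_i^k$.
Since $F_{i1}\le\theta\Lambda\,dt$ and $\sigma_1>0$, the map $f_i$ is bi-Lipschitz, with deterministic constants.

Let $r_{ik}=(f_i^{-k})'$, and let $b_{is}$ be the density of $B_{is}$.
The tail of the series in \eqref{eq:fluid} has uniformly small intensity, so almost everywhere
\begin{equation}\label{eq:lim}
\sum_sb_{is}=\lambda_i^*\sum_k\sigma_kr_{ik},\qquad
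C_sg_s'=\sum_ib_{is},\qquad
b_{is}>0\ \Rightarrow\ g_s=f_i\text{ and }g_s'=f_i' .
\end{equation}
The last equality holds because Lipschitz functions have equal derivatives almost everywhere on the set where they coincide.

\emph{Entropy.}
Write $\langle\varphi\rangle=\E\int_0^1\varphi(t)\,dt$.
By the mass transport principle, taking the image under $f_i$ preserves the intensity of a measure that is jointly stationary with $f_i(t)-t$.
So $\langle r_{ik}\rangle=1$, and $h_{ik}=\langle r_{ik}\log r_{ik}\rangle$ is non-negative, with $h_{i0}=0$.
The same principle and the identity $r_{ik}=(r_{i,k+1}\circ f_i)f_i'$ give
$$
h_{i,k+1}=\langle r_{ik}\log(r_{i,k+1}\circ f_i)\rangle=h_{ik}-\langle r_{ik}\log f_i'\rangle .
$$
Summing by parts,
$$
\sum_{k=0}^J\sigma_k\langle r_{ik}\log f_i'\rangle
=\sum_{k=1}^J(\sigma_k-\sigma_{k-1})h_{ik}-\sigma_Jh_{i,J+1}\le0 .
$$
We may let $J\to\infty$ because $\log f_i'$ is bounded.
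Multiplying by $\lambda_i^*$, summing over $i$ and using \eqref{eq:lim}, we obtain $\sum_sC_s\langle g_s'\log g_s'\rangle\le0$.
But $\sum_sC_s\langle g_s'\rangle=C$, and $v\log v>v-1$ for $v\ne1$.
Hence $g_s'=1$ for all $s$.

So each $g_s(t)-t$ is constant, and \eqref{eq:lim} becomes $\sum_sb_{is}=a_i^*$ and $\sum_ib_{is}=C_s$.
Let $A$ be the set of classes for which $f_i$ is largest.
A server compatible with a class of $A$ has $g_s\ge\max_if_i$, so it receives work only from $A$.
Thus $C(A)\le a^*(A)$, and $A$ contains all classes by \eqref{eq:crp}.
Every server receives some work, so all $g_s$ are equal.
This proves the first claim.

\emph{Counting.}
The class-$i$ jobs whose fragment $k$ is present at time $0$ are those with $\nu>k$ and with arrival time $u$ such that $(f_i^\eps)^k(u)\le0<(f_i^\eps)^{k+1}(u)$.
This is an interval with endpoints $-(k+1)D_\eps+o(1)$ and $-kD_\eps+o(1)$.
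By the functional law of large numbers, their rescaled number and remaining work are
$$
\lambda_i^*\P(\nu>k)D_\eps+o(1)\qquad\text{and}\qquad\lambda_i^*\E[(Y-\Gamma_k)^+]D_\eps+o(1)
$$
in probability. At most one fragment per class is partly served, and it is negligible.
Moreover,
$$
\sum_k\P(\nu>k)=1+m,\qquad\sum_k\E[(Y-\Gamma_k)^+]=\sigma+\frac{\E[Y^2]}{2\theta}=\sigma(1+mR).
$$
It remains to control large $k$.
For large $T$, with probability close to $1$, all fragments present at time $0$ entered during $[-T,0]$.
By stationarity, the mean contribution of the entries in this interval with $k\ge J$ is at most $\lambda T$ times the tail of the corresponding series.
This tends to $0$ as $J\to\infty$ when the series converges.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:heavy}]
Since $C_sM_s\le V$, Lemma~\ref{lem:work} provides the tightness required by Lemma~\ref{lem:snap}.
The two lemmas show that $D_\eps$ converges in distribution to $\sigma R\,{\cal E}/(C(1+mR))$, which gives the limit of $\eps x$.

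If $H(t)>u$, then $\max_sM_s(t-u)\ge u$.
So, by stationarity,
$$
\P(n>2\Lambda u)\le\P\left(V\ge u\min_sC_s\right)+\P(\Pi(0,u)>2\Lambda u).
$$
By Lemma~\ref{lem:work}, $\eps V$ is uniformly integrable as $\eps\to0$, and hence so is $\eps n$.
This gives the limit of $\eps\delta_i$.
Exponential sizes have $\kappa=1$, so $\eps\bar\delta_i\to\sigma/C$.
Finally, $\kappa$ increases with $R$, and $R\ge1/2$.
\end{proof}

\section{Large clusters}
\label{sec:large}

We now show that no bound on $\delta_i/\bar\delta_i$ holds for all clusters at once.

\begin{theo}\label{theo:large}
Fix $\theta>0$ and a non-exponential size distribution of finite mean.
There are constants $c>0$ and $\rho_0<1$, and two sequences of stable clusters with $S\to\infty$ servers of unit capacity, with the following properties.
\begin{itemize}
\item[(a)] In the first sequence, the load is at most $\rho_0$, and a class $0$ making up a constant fraction of the arrivals has $\delta_0\ge c$ and $\bar\delta_0=O(1/S)$.
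\item[(b)] In the second, the mean delay over all jobs is at least $c$ under the algorithm and $O(1/\sqrt S)$ under balanced fairness.
\end{itemize}
\end{theo}

We find a small discrepancy, fix its sign, and amplify it.
The assumptions of the theorem hold throughout the section.

\paragraph{A sensitive cluster}

\begin{lemma}\label{lem:exp}
There is a stable cluster with rational capacities in which the stationary law of $x$ differs from $\bar\pi$.
\end{lemma}

\begin{proof}
Suppose that there is none.
Take one server of capacity $1$ and one class of load $1-\eps$, with $\eps$ rational.
Then $n$ is geometric, so $\eps n$ converges in distribution to $\cal E$.
The residual quanta are exponential with mean $\theta$, so $\E[M_1]\le\theta\E[n]$.
Lemma~\ref{lem:snap} therefore applies, and $D_\eps$ converges in distribution to an exponential variable $D$ with mean $\sigma/(1+m)$.

Add a second server of capacity $\eps\alpha$, with $\alpha>0$ rational, dedicated to a new class $0$ that can use both servers.
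Under balanced fairness, $\E[x_0]=\P(x_0=1)+O(\lambda_0^2)$ by \eqref{eq:bf}, and class $0$ has mean delay $\sigma/(C-a)$.
Hence
$$
\frac{\P(x_0=1)}{\lambda_0}\to\frac{\sigma}{\eps(1+\alpha)}\qquad\text{as }\lambda_0\to0 .
$$
Under the algorithm, $\P(x_0=1)/\lambda_0$ is the mean time that a class-$0$ job spends as the only job of its class.
This time is at most $Y/(\eps\alpha)$.
By Lemma~\ref{lem:cont}(b) and dominated convergence, its mean tends to $\E[\tau]$, where $\tau\le Y/(\eps\alpha)$ is the delay of a single class-$0$ job added at time $0$ to the stationary single-server queue.
Thus
\begin{equation}\label{eq:probe}
\eps\E[\tau]=\frac\sigma{1+\alpha}.
\end{equation}

We claim that $\sup_{t\le\tau}|\eps M_1(t)-D_\eps|\to0$ in probability, despite the added job.
Color this job red, as well as every job that arrives while server $1$ works on a red job.
Removing the periods when server $1$ works on red jobs leaves a copy of the stationary single-server queue, to which Lemma~\ref{lem:snap} applies.
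Divide time into rounds, each lasting until the fragments present at its start are complete.
The mean total size of the red jobs at most doubles in each round.
Each round contains the corresponding round of the copy, which lasts $(D_\eps+o(1))/\eps$.
Since $D>0$ and $\eps\tau\le Y/\alpha$, the number of rounds up to time $\tau$ is tight, and so is the total size of the red jobs that arrive by then.
This total bounds both the time removed and the contribution of red jobs to $M_1$, which proves the claim.

By \eqref{eq:fill}, $\eps\tau$ now converges in distribution to $\sum_k\min(\xi_k/\alpha,D)$, with $D$ independent of the fragments.
Let $\chi(y)=\sum_k\P(\xi_k>y)$ and $z=(1+m)/(\sigma\alpha)$.
By \eqref{eq:probe} and dominated convergence,
$$
\int_0^\infty\chi(y)e^{-zy}dy=\sum_k\E[\min(\xi_k,\alpha D)]=\frac{\sigma\alpha}{1+\alpha}=\frac{1+m}{z+(1+m)/\sigma}.
$$
This holds for a dense set of $z>0$, so $\chi(y)=(1+m)e^{-(1+m)y/\sigma}$.
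On the other hand, with $G(y)=\E[(Y-y)^+]$, for almost every $y$,
$$
\chi(y)=e^{-y/\theta}\sum_k\P(Y>\Gamma_k+y)=e^{-y/\theta}\left(\P(Y>y)+\frac{G(y)}\theta\right)=-\frac d{dy}\left(e^{-y/\theta}G(y)\right).
$$
Integrating from $y$ to $\infty$ gives $G(y)=\sigma e^{-y/\sigma}$.
So $Y$ is exponential, a contradiction.
\end{proof}

\paragraph{Sign of the error}

\begin{lemma}\label{lem:sign}
There are a stable cluster $\cal G$ with rational capacities and a set $A$ of its classes such that $q=\P(x_i=0\text{ for all }i\in A)$ is less than its balanced fair value $\bar q$.
\end{lemma}

\begin{proof}
In the cluster of Lemma~\ref{lem:exp}, the two generating functions of $x$ differ at some $z\in(0,1)^N$.
Mark each class-$i$ job independently with probability $1-z_i$, and treat the marked jobs as new classes, forming a set $A$.
Then $q=\E[\prod_iz_i^{x_i}]$. The same holds with exponential sizes, so $q\ne\bar q$.

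If $q>\bar q$, add a server of small rational capacity, compatible exactly with the classes of $A$.
By Lemma~\ref{lem:cont}(a), applied to both size distributions, it is idle more often under the algorithm than under balanced fairness.
But $\E[I]=C-a$ in both cases, so some other server is idle less often.
Replace $A$ by the set of classes compatible with that server.
\end{proof}

\paragraph{Amplification}

\begin{proof}[Proof of Theorem~\ref{theo:large}]
Take $\cal G$ and $A$ from Lemma~\ref{lem:sign}, and fix $p\in(q,\bar q)$.
Let ${\cal G}^+$ be $\cal G$ with an \emph{auxiliary} server of capacity $\beta$, compatible exactly with the classes of $A$.
Take $d$ disjoint copies of ${\cal G}^+$.
Add a class $0$ that can use the $d$ auxiliary servers and a dedicated server of capacity $C_0$, and give it the intensity
$$
a_0=C_0+d\beta p .
$$
For (a), take $C_0=0$, that is, no dedicated server. For (b), take $C_0=d^2$.
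Both clusters are stable by Theorem~\ref{theo:stability}.
In the first, the load is at most the maximum $\rho_0$ of $p$ and the load of $\cal G$.

Write $H_A=\max_{i\in A}H_i$.
In $\cal G$ alone, $\P(H_A=0)=q$, so there are $u>0$ and $p'<p$ with $\P(H_A\le2u)<p'$.
By Lemma~\ref{lem:cont}(a), we can fix a rational $\beta>0$ so small that:
\begin{itemize}
\item $\P(H_A\le u)\le p'$ in each copy, for all $d$ and $C_0$;
\item in ${\cal G}^+$ alone, the auxiliary server is idle with probability $\bar\psi>p$ under balanced fairness.
\end{itemize}

\emph{Delay under the algorithm.}
Class $0$ is served at mean rate $a_0$, so some auxiliary server works on it with probability at least $p$.
Whenever it does, FCFS implies $H_0\ge H_A$ in that copy.
Hence $\P(H_0>u)\ge p-p'$.
When $H_0>u$, all class-$0$ jobs that arrived during the last $u$ time units are still waiting.
Their number is Poisson with mean $\lambda_0u$, so
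$$
\E[x_0]\ge\lambda_0u(p-p')-\sqrt{\lambda_0u}.
$$
Since $\lambda_0\to\infty$, we get $\delta_0\ge u(p-p')/2$ for large $d$.

\emph{Delay under balanced fairness.}
We write the normalizing constant as an integral, in the spirit of \cite{MM82}.
Let $w_s$ be independent exponential variables of rates $C_s$, and let $w_{(i)}=\min_{s\in{\cal S}_i}w_s$.
For classes $c_1,\ldots,c_n$ and times $t_1>\dots>t_n>t_{n+1}=0$,
$$
\P(w_{(c_k)}>t_k\text{ for all }k)=\exp\Big(-\sum_kC(\{c_1,\ldots,c_k\})(t_k-t_{k+1})\Big).
$$
Integrating and summing over the $n!$ orders gives $\E[\prod_iw_{(i)}^{x_i}]=\Phi(x)\prod_ix_i!$.
So, in any cluster,
\begin{equation}\label{eq:int}
\sum_x\Phi(x)\prod_ia_i^{x_i}=\E\Big[\exp\sum_ia_iw_{(i)}\Big].
\end{equation}

For the cluster ${\cal G}^+$, weight the law of $w$ by the exponential in \eqref{eq:int} and normalize.
The resulting density is log-concave.
By Pr\'ekopa's theorem that marginals of log-concave densities are log-concave \cite{P73}, the coordinate of the auxiliary server has a non-decreasing hazard rate.
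Setting this coordinate to $0$ removes the classes of $A$ from \eqref{eq:int}, so its density at $0$ is $\beta\bar\psi$.

Let $W$ be the minimum of $d$ independent copies of this coordinate and, if $C_0>0$, of an independent exponential variable of rate $C_0$.
Its hazard rate is at least $r=C_0+d\beta\bar\psi>a_0$.
By \eqref{eq:int}, the normalizing constant of the whole cluster is $\E[e^{a_0W}]$ times a factor that does not depend on $a_0$.
Moreover,
$$
\E[We^{a_0W}]=\int_0^\infty(1+a_0t)e^{a_0t}\,\P(W>t)\,dt\le\frac1r\left(\E[e^{a_0W}]+a_0\E[We^{a_0W}]\right),
$$
and all terms are finite.
Differentiating the normalizing constant in $a_0$ and applying Little's law, we obtain
$$
\bar\delta_0=\sigma\,\frac{\E[We^{a_0W}]}{\E[e^{a_0W}]}\le\frac\sigma{r-a_0}=\frac\sigma{d\beta(\bar\psi-p)} .
$$

\emph{Delay over all jobs.}
In case (b), the share of class $0$ in the arrivals tends to $1$, so the overall mean delay under the algorithm is bounded away from $0$.
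For balanced fairness, consider exponential sizes without interruptions.
The solution of \eqref{eq:fill} is non-decreasing in $M$ and $\xi$.
By induction on the arrivals, the jobs of each copy therefore leave no later than they would in $\cal G$ alone.
So the copies hold $O(d)$ jobs on average.
Since $\lambda$ is of order $d^2$, the overall mean delay is $O(1/d)$.

Finally, all capacities are integer multiples of a number that does not depend on $d$.
Split each server into servers of that capacity, with the same compatibilities.
These always select the same job, so the dynamics are unchanged.
A fixed change of time unit makes their capacity $1$.
Then $S$ is of order $d$ in case (a) and $d^2$ in case (b).
\end{proof}

\section{Numerical values}
\label{sec:num}

The table evaluates \eqref{eq:kappa} for constant sizes and for the three distributions simulated in \cite{BC17}, with $R$ computed from their parameters.

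\begin{center}
\begin{tabular}{l|c|ccc}
Job sizes & $R$ & $m=1$ & $m=5$ & $m=20$\\\hline
Constant & 0.50 & 0.67 & 0.86 & 0.95\\
Bimodal number of phases & 2.20 & 1.38 & 1.10 & 1.03\\
Hyperexponential & 4.20 & 1.62 & 1.15 & 1.04\\
Zipf number of phases & 4.89 & 1.66 & 1.15 & 1.04\\\hline
Supremum over finite variances & & 2.00 & 1.20 & 1.05
\end{tabular}
\end{center}

Condition \eqref{eq:crp} holds for the symmetric three-server example and for the random assignments of \cite{BC17}.
So even with $100$ servers, one interruption per job leaves an error of $38\%$ to $66\%$ for the three simulated distributions in the limit $\rho\to1$.
Theorem~\ref{theo:heavy} does not say how high the load must be for this to appear.

\section{Conclusion}
\label{sec:ccl}

A finite number of interruptions costs no capacity.
On a fixed, completely pooled cluster with sizes of finite variance, it changes the heavy-traffic delay by a fraction less than $1/m$ of the balanced fair value.
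But unless job sizes are exponential, no value of $m$ keeps the delay within a constant factor of that value on all clusters.

The clusters of Theorem~\ref{theo:large} are built for the purpose and depend on $m$ and on the size distribution.
They do not rule out a uniform bound for special families such as random assignment.
We have not determined how fast $m$ must grow with $S$ to keep the error bounded.
We also expect Theorem~\ref{theo:heavy} to hold with $\kappa=1+1/m$ when the variance is infinite, but have not proved it.

\appendix
\section*{Appendix}

We prove Theorem~\ref{theo:stability} and then Lemma~\ref{lem:cont}.

\paragraph{Necessary condition}

A stable cluster is empty with positive probability and serves the classes of $A$ at mean rate $a(A)$.
Hence $a(A)\le C(A)\P(n>0)<C(A)$.

\paragraph{Sufficient condition}

\begin{lemma}\label{lem:tight}
Suppose that $C(A)\ge a(A)+\gamma$ for some $\gamma>0$ and all $A\ne\emptyset$, and start from the empty state.
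For every $\eta>0$ there is $v$ such that
$$
\limsup_{T\to\infty}\frac1T\int_0^T\P(V(t)>v)\,dt\le\eta .
$$
The value of $v$ depends only on $\eta,\gamma,N,\theta$, the size distribution and an upper bound on $C$.
It remains valid if the jobs can also use an outside server of capacity at most $1$, which is not counted in $C(A)$ and may be shared with other jobs.
\end{lemma}

\begin{proof}
With an outside server, Lemma~\ref{lem:gap} still holds if we include its ticks in $\Pi$ and count its work on the jobs of the cluster.
In both cases $\E[\Pi(t,L)]\le\Lambda'L$, where $\Lambda'=C/\sigma+(C+1)/\theta$.
The quantity \eqref{eq:gap} is at least
$$
ah+\gamma h1_{\{H(t)>h\}}-\sum_i(a_ih-Z_i(t,h))^+-K\Pi(t,L).
$$
The two subtracted terms have total mean at most
$$
\lambda h\,\E[(Y-K)^+]+NK\sqrt{\lambda h}+K\Lambda'L .
$$
Fix an integer $J$.
Choose $K$, and then $0<L_0<\dots<L_J$, so that this is at most $h/J$ for each pair $(L,h)=(L_{j-1},L_j)$.
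Let ${\cal F}_j(t)$ be the event that some $H_i(t)$ lies in $(L_{j-1},L_j]$.
By Lemma~\ref{lem:gap}, for $t\ge L_J$,
$$
\frac1{L_j}\E\big[\text{work done in }(t-L_j,t]\big]\ge a+\gamma\P(H(t)>L_J)-\frac1J-(a+\gamma)\P({\cal F}_j(t)).
$$
At most $N$ of the events ${\cal F}_j(t)$ occur together.
The long-run average of the left-hand side is at most $a$, since work must arrive before it is done.
Averaging over $j$ and $t$ gives
$$
\limsup_{T\to\infty}\frac1T\int_0^T\P(H(t)>L_J)\,dt\le\frac{1+NC}{\gamma J}.
$$
Choose $J$ so that this is at most $\eta/3$.

For any $y>0$, we have $V(t)\le y\,\Pi(t,L_J)$ unless $H(t)>L_J$ or a job larger than $y$ made an entry during $[t-L_J,t]$.
The time average of the probability of the last event is at most $\lambda L_J\E[\nu;Y>y]$, which is less than $\eta/3$ for large $y$.
By Markov's inequality, $v=3y\Lambda'L_J/\eta$ has the required property.
\end{proof}

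Work decreases at rate at least $\gamma$ while the cluster is not empty.
So, given $V(t)\le v$, the cluster is empty at time $t+v/\gamma$ with probability at least $e^{-\lambda v/\gamma}$.
By Lemma~\ref{lem:tight}, it is empty for a positive expected fraction of the time.
The renewal-reward theorem then shows that the mean return time is finite.
This proves Theorem~\ref{theo:stability}.

\paragraph{Continuity}

We prove Lemma~\ref{lem:cont}.
Start $\cal G$ and the perturbed cluster at time $0$ from their stationary laws, and give their common classes the same subsequent arrivals and fragments.
In case (a), the words ``work'' and ``empty'' refer only to the classes of $\cal G$.
By Lemma~\ref{lem:tight}, both systems satisfy $\P(V>v)\le\eta$, with $v$ and $\gamma$ independent of the perturbation when it is small.
Let $\lambda'$ be an upper bound on the total arrival rate of the classes concerned.

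Let $t_j=jv/\gamma$.
With probability at least $1-4\eta$, both systems have work at most $v$ at half or more of the times $t_0,\ldots,t_{J-1}$.
At each such time, they have conditional probability at least $e^{-\lambda'v/\gamma}$ of being both empty at the next one.
So for large $J$, with probability at least $1-5\eta$, they are empty together at one of the times $t_1,\ldots,t_J$.
In case (b), they then coincide at time $t_J$ unless a class-$0$ job arrives, and this has vanishing probability.

In case (a), it remains to compare the two systems started empty at a fixed time $t_j$.
Ignore arrivals after $t_J$, which leaves finitely many fragments.
The stay of each is bounded by the total work divided by $\gamma$.
So each receives $O(\beta)$ work from the outside server, whatever that server does, and its stay solves \eqref{eq:fill} for the servers of $\cal G$ with $\xi-O(\beta)$ in place of $\xi$.
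The solution of \eqref{eq:fill} is continuous in $M$ and in $\xi>0$, and the entry times in $\cal G$ are almost surely distinct.
By induction on these entries, the order of entry is the same in both systems for small $\beta$, and all entry and completion times converge, uniformly in the behavior of the outside server.
Almost surely, none of the limiting times equals $t_J$.
So $(x_i,H_i)_{i\in\cal G}$ converges at time $t_J$.
Since $\eta$ is arbitrary, the lemma follows.

\end{document}
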